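# Decision Markets With Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strictly proper decision market obliges the decision maker to overrule it at random. We ask how often she must overrule a series of $N$ such markets that share one budget. We fix a bounded scoring rule and a bound on the number of predictions per decision. Experts are risk neutral, are paid after each decision, have bounded liability, and must expect the same payments as in ordinary prediction markets. If outcomes retain a fixed amount of uncertainty, $O(\log N)$ expected overrules suffice, and neither the decision maker nor any prediction risks a larger loss than in the prediction markets. For i.i.d. decisions with correct final predictions, some uncertainty and some trade on inferior actions, the optimal regret is $(1+o(1))\ln N/\kappa$, where $\kappa$ is the value of an explicit Kelly betting problem. With no assumption on outcomes and an extra budget $Z\le N$, the minimax expected number of overrules is $\Theta(\min\{N,N^2/(Z+1)^2\})$.

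## 1 Introduction

A decision market forecasts the result of each available action, but only the forecast for the chosen action is ever tested. Chen, Kash, Ruberry and Shnayder [4] showed that random choice restores the incentives of a prediction market: every action is taken with some probability, and scores are divided by that probability. Rare actions then produce large payments. A decision maker with a limited budget must therefore act against her market's advice fairly often.

Suppose a retailer chooses between two carriers for a shipment. She opens a market on each at even odds, using the quadratic scoring rule. An expert correctly reports that they deliver on time with probabilities 80% and 60%. If neither party will risk more than two ordinary prediction markets would require, preserving the expert's expected payments forces the retailer to use the worse carrier one time in five.

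Now suppose she has $N$ shipments. Each has its own market and possibly its own expert, who must be paid when the shipment arrives. Her budget per shipment is unchanged, so one might expect $N/5$ shipments to go with the worse carrier. We show that the optimal expected number is asymptotic to about $0.89\ln N$.

The reason is that a budget covers the worst case, in which experts foresee every outcome. When outcomes are uncertain, part of it goes unspent on average. The retailer can keep this part as a reserve. A larger reserve covers larger payments, and larger payments permit rarer overrules. The difficulty is that each overrule puts the reserve at risk.

We give a simple rule that overrules $O(\log N)$ times in expectation whenever the uncertainty of the outcomes is bounded away from zero, however the experts behave. For i.i.d. decisions with correct final predictions we prove matching upper and lower bounds, including the leading constant, under two nondegeneracy conditions. We also treat arbitrary outcomes, where the overrule rate can vanish exactly when the extra budget grows faster than $\sqrt N$. Throughout, the scoring rule is fixed and bounded, as are the number of predictions per decision and the experts' liability.

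Section 2 sets out notation and Section 3 the model. Section 4 proves the logarithmic bounds. Section 5 computes the constant for the retailer and treats the worst case, and Section 6 concludes. Two proofs appear in the appendices.

### 1.1 Related work

Hanson proposed decision markets [7] and market scoring rules [8]. Othman and Sandholm [13] showed that always taking the best predicted action invites manipulation, and Chen and Kash [3] characterized proper rules for one expert. Chen et al. [4,5] proved that strictly proper decision markets need full support. Our question combines two further parts of [4]: its correspondence between decision markets and sets of prediction markets, and its APPROX-MAX rule, which spends a given budget on a single decision. Repeating that rule with a fixed budget per decision gives linear regret in our example.

The closest later work is by Wang and Pfeiffer. They implement decision markets with securities whose payout is inverse to the action's probability, so that a trader can lose only the purchase price. They also show that zero-mean lotteries move worst-case losses between traders and the market maker [14]. Our constructions use their payments. Their study of repeated decision markets uses a fixed exploration rate [15]. We know of no earlier sublinear regret bound that preserves the prediction markets' expected payments and worst-case losses.

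Other work avoids randomization by changing what is elicited or how it is rewarded. One can ask a single expert for a recommendation [5,12], score forecasts against a proxy signal [16], or hold a zero-sum contest among predictors who know the true distribution [9]. We keep the expected payments of a market scoring rule for arbitrary beliefs.

Pairing rare checks with large rewards is familiar from auditing [1]. Infrequent audits also suffice in repeated allocation, where long-lived agents can be punished later [6]. Our experts may each appear only once. Our logarithmic potential comes from Kelly [10] and from Breiman's analysis of the time a gambler needs to reach a goal [2]. The resulting law resembles that of Lai and Robbins [11], but it holds even when the environment is known.

## 2 Prediction Markets: Collateral and Slack

Let $\mathcal A$ and $\mathcal O$ be finite sets of actions and outcomes, each with at least two elements. A prediction $P\in\Delta(\mathcal O)^{|\mathcal A|}$ gives a distribution $P_a$ for each action. We write $x:Q=\sum_{a,o}x_{a,o}Q_{a,o}$, and $e_o$ for the point mass on $o$.

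Fix a bounded scoring rule $s$ that is *strictly proper*: $\sum_o q_os_o(q)>\sum_o q_os_o(p)$ whenever $p\ne q$. Our benchmark is a set of prediction markets, one per action, in which every market's outcome is observed. They open at a fixed $P^0$ and receive predictions $P^1,\dots,P^T$, where $T$ is at most a fixed positive integer. If market $a$ has outcome $o$, it pays prediction $t$

$$x^t_{a,o}=s_o(P^t_a)-s_o(P^{t-1}_a).$$

We split this payment into *collateral* and *tickets*,

$$\ell^t=-\sum_a\min_o x^t_{a,o}\ge0,\qquad y^t_{a,o}=x^t_{a,o}-\min_{o'}x^t_{a,o'}\ge0 .$$

The collateral is the most the prediction can lose, and $x^t:Q=y^t:Q-\ell^t$ for every $Q$. Let $x,y,\ell$ denote the sums over $t$. Put $w_a=\max_o y_{a,o}$ and $|w|=\sum_a w_a$.

Since $s_o(p)\le s_o(e_o)$, the market maker's worst-case loss is

$$B=\sum_a\max_o\big(s_o(e_o)-s_o(P^0_a)\big),$$

and each summand is positive by strict properness. Let $r=B+\ell$. We have $|w|=\sum_a\max_o x_{a,o}+\ell\le r$. As $r$ is bounded, we choose the unit of money so that always

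$$|w|\le r\le 1. \tag{1}$$

When outcomes are distributed according to $Q$, the *slack* is the expected unspent budget, $B-x:Q=r-y:Q$. Properness gives

$$B-x:Q\ \ge\ \sum_a\sum_o Q_{a,o}\big(s_o(e_o)-s_o(Q_a)\big). \tag{2}$$

The right side is the entropy of $Q$ associated with $s$. It does not depend on the predictions, and it is positive unless every $Q_a$ is a point mass.

The slack is zero in the following *clairvoyant* case. Let $o_a$ attain the maximum for action $a$ in the definition of $B$, and take $T=1$ and $P^1_a=Q_a=e_{o_a}$. Then $y_{a,o_a}=w_a>0$ for every $a$.

## 3 Repeated Decision Market Model

There are $N$ decisions. In each, the *environment* chooses a sequence of predictions and true distributions $Q$. Its choice may be random and may depend on the history of earlier decisions. The *mechanism* sees the predictions but not $Q$. It takes an action $a$, observes an outcome drawn from $Q_a$, and pays each prediction.

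The mechanism may randomize both its action and its payments, and the history includes its earlier random choices. Given the history and the current predictions, let $d_a$ be the probability of action $a$. Let $\pi^t_{a,o}$ be the mean payment to prediction $t$ when $a$ is taken and $o$ is observed.

**Definition 1.** *A mechanism is* admissible *with extra budget $Z\ge0$ and extra liability $\Lambda\ge0$ if the following hold.*

1. *For every history, prediction sequence, $t$ and $Q$,*
$$\sum_{a,o}d_aQ_{a,o}\pi^t_{a,o}=x^t:Q.$$
2. *Prediction $t$ is never paid less than $-\ell^t-\lambda^t$. Here the numbers $\lambda^t\ge0$ are determined by the history and predictions, and $\lambda=\sum_t\lambda^t\le\Lambda$.*
3. *In every environment, total payments are almost surely at most $NB+Z$.*

The first condition is the correspondence with prediction markets from [4]. It makes an honest prediction uniquely maximize that prediction's expected payment, whatever happened earlier and whatever is predicted later. The market is thus myopically incentive compatible. When $Z=\Lambda=0$, the other conditions say that worst-case losses are no larger than in the prediction markets. Our constructions have $\Lambda=0$, and our lower bounds allow any fixed $\Lambda$.

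Fixed functions of the current predictions determine a *favorite* action $a^*$ and costs $g_a\in[0,1]$, with $g_{a^*}=0$. The *regret* $R$ is the expected total cost of the actions taken. For instance, $g_a$ may be the predicted loss of utility from taking $a$. If $g_a=1$ for all $a\neq a^*$, regret is the expected number of *overrules*. We write

$$n=\frac{N}{Z+1}.$$

## 4 The Regret of Repeated Decision Markets

We first reduce the problem to managing a reserve. We then give a simple construction, a lower bound, and a construction that meets the lower bound.

### 4.1 The Reserve Limits the Decision Rule

The *reserve* $M_i$ is $Z+iB$ minus all payments in the first $i$ decisions. In decision $i$, let $W=M_{i-1}+r+\lambda$.

**Lemma 1.** *For an admissible mechanism in any environment, the following hold almost surely. First, $0\le M_i\le W$. Second, given the history and predictions, there are $\eta_a\ge0$ with $\sum_a\eta_a=\lambda$ such that*

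$$\mathbb E[M_i\mid a,o]=W-\frac{y_{a,o}+\eta_a}{d_a}\quad\text{when }d_a>0. \tag{3}$$

*Third, $y_{a,o}+\eta_a\le d_aW$ for all $a,o$. In particular,*

$$d_a\ge w_a/W. \tag{4}$$

*Proof.* Fix $t$ and let $z_{a,o}=d_a(\pi^t_{a,o}+\ell^t+\lambda^t)\ge0$. Condition 1 gives $z:Q=y^t:Q+\lambda^t$ for all $Q$. Varying one row of $Q$ shows that $z_{a,o}-y^t_{a,o}$ is a number $\eta^t_a$ independent of $o$, and then $\sum_a\eta^t_a=\lambda^t$. Since $\min_o y^t_{a,o}=0$, we have $\eta^t_a\ge0$. Summing over $t$ proves (3). It also shows that $y_{a,o}=\eta_a=0$ when $d_a=0$.

Condition 2 gives $M_i\le W$. Suppose $M_i<0$ with positive probability, and make all later decisions clairvoyant. The reserve is then a martingale from time $i$ on, so $M_N<0$ with positive probability. This violates condition 3.

Finally, replace $Q$ in decision $i$ by uniform distributions, leaving the predictions unchanged. Every outcome now has positive probability and still $M_i\ge0$. So the right side of (3) is nonnegative for every $o$. □

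Our constructions use the *ticket payments* of [14],

$$\pi^t_{a,o}=y^t_{a,o}/d_a-\ell^t .$$

These satisfy conditions 1 and 2 with $\Lambda=0$, provided $d_a>0$ whenever $w_a>0$. They are admissible if the reserve also stays nonnegative. An action on which no tickets were issued may get probability zero. This is consistent with the full support theorem of [4], whose decision rules see only the final prediction.

### 4.2 A Simple Rule With Logarithmic Regret

Given $k\ge1$, the rule $\mathrm{SAVE}(k)$ sets

$$m=M_{i-1}+1,\qquad p=\min\Big\{1,\ \frac{8k}{m^2}+\frac2m\Big\}.$$

With probability $1-p$ it takes the favorite. With probability $p$ it draws an action from the distribution $w/|w|$, or takes the favorite if $|w|=0$. It makes ticket payments using the resulting overall probabilities $d_a$.

**Lemma 2.** *Suppose $M_{i-1}\ge0$ and the expected slack given the history is at least $\delta\ge0$. Under $\mathrm{SAVE}(k)$ we have $M_i\ge0$ and, given the history,*

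$$\mathbb E\,(M_i+1)^{-2}\le\frac1{m^2}\Big(1+\frac1k-\frac{\delta}{2m}\Big). \tag{5}$$

*Proof.* The reserve changes by $\xi=r-Y$, where $Y=y_{a,o}/d_a$. By (1), $0\le Y\le r/p$. Given the predictions and $Q$, the mean of $Y$ is $\mu=y:Q\in[0,r]$, so

$$\mathbb E\xi^2\le r^2-2r\mu+r\mu/p\le 1/p .$$

The last step follows by checking $\mu=0$ and $\mu=r$. Given only the history, we thus have $\mathbb E\xi\ge\delta$ and $\mathbb E\xi^2\le1/p$. Put $u=\xi/m$.

If $p=1$, then $0\le\xi\le1$, so $M_i\ge0$. On $[0,1]$, convexity gives $(1+u)^{-2}\le1-3u/4$, which implies (5).

If $p<1$, then $\xi\ge1-1/p\ge1-m/2$. Hence $M_i\ge m/2$ and $u\ge-1/2$. In this range

$$(1+u)^{-2}=1-2u+\frac{3+2u}{(1+u)^2}\,u^2\le1-2u+8u^2 .$$

Since $8\,\mathbb Eu^2\le8/(pm^2)\le1/k$, (5) follows. □

**Theorem 1.** *Using $\mathrm{SAVE}(i)$ in decision $i$ is admissible with $Z=\Lambda=0$. If every decision has expected slack at least $\delta>0$ given its history, then*

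$$R\le\frac{300\,(1+\ln N)}{\delta^2}.$$

*Proof.* Admissibility follows from Lemma 2. Let $v_i=\mathbb E(M_{i-1}+1)^{-2}$. By (5) and Jensen's inequality,

$$v_{i+1}\le f_i(v_i),\qquad f_i(v)=(1+1/i)v-(\delta/2)v^{3/2}.$$

We show that $v_i\le b_i=36/(\delta i)^2$. This holds for $i\le6$ because $v_i\le1$ and $\delta\le1$. For $i\ge6$, the derivative of $f_i$ on $[0,b_i]$ is at least $1-7/(2i)>0$. By induction,

$$v_{i+1}\le f_i(b_i)=(1-2/i)\,b_i\le b_{i+1}.$$

Decision $i$ is therefore overruled with probability at most $8iv_i+2\sqrt{v_i}\le300/(\delta^2i)$. Summing proves the theorem. □

The rule does not know $N$ or $\delta$. By (2), its guarantee holds whenever the true outcomes have entropy at least $\delta$, even if the experts are mistaken or dishonest.

### 4.3 Logarithmic Regret Is Necessary

Call an environment *stationary* if the prediction sequences are identically distributed and independent of the history, the final prediction is correct ($Q=P^T$), and

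$$\delta=\mathbb E[r-y:Q]>0,\qquad\gamma=\mathbb E\sum_a g_aw_a>0 .$$

The last condition says that experts sometimes trade on a costly action. For one decision, and for $c>w_a$ and $\theta\ge0$, define

$$h_a(c)=-c\sum_o Q_{a,o}\ln\Big(1-\frac{y_{a,o}}c\Big),\qquad
\varphi(\theta)=\sum_a\ \inf_{c>w_a}\big(\theta g_ac+h_a(c)\big).$$

The function $h_a$ is nonnegative and nonincreasing, and it tends to $\sum_o Q_{a,o}y_{a,o}$ as $c\to\infty$. Let $F(\theta)=\mathbb E\varphi(\theta)$, and define $\kappa$ by

$$F(\kappa)=\mathbb E\,r. \tag{6}$$

This equation has a unique solution, and it is positive. Indeed, taking $c=2w_a$ for each $w_a>0$ shows that $\varphi(\theta)\le2\theta+2$. As a sum of infima of nondecreasing affine functions, $\varphi$ is concave, nondecreasing and continuous on $[0,\infty)$. The same holds for $F$ by dominated convergence. Since $F(\theta)\ge\theta\gamma$, concavity makes $F$ strictly increasing. Finally, $F(0)=\mathbb Er-\delta$.

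To interpret $\kappa$, suppose the reserve is large and $d_a=c_a/W$. Its logarithm then grows by about $(r-\sum_a h_a(c_a))/W$ in expectation, at a cost of $\sum_a g_ac_a/W$. Equation (6) identifies the best ratio of growth to cost.

**Theorem 2.** *Fix a stationary environment and $\Lambda\ge0$. As $n\to\infty$, every admissible mechanism has*

$$R\ge(1-o(1))\,\frac{\ln n}{\kappa},$$

*where the $o(1)$ term does not depend on the mechanism.*

*Proof.* Fix $\theta>\kappa$, and let

$$K_0=\frac{(1+\Lambda)(F(\theta)+\Lambda)}{F(\theta)-\mathbb Er},\qquad K=Z+K_0 .$$

We first show that growth of $\ln(M+K)$ must be paid for in regret. Condition on the history and the predictions in decision $i$. Put $m=M_{i-1}+K$ and $c_a=d_a(W+K)$. If $d_a>0$, Lemma 1 gives $c_a>w_a+\eta_a$. By (3) and Jensen's inequality,

$$\mathbb E\ln(M_i+K)\le\ln(W+K)+\frac1{W+K}\sum_{a:\,d_a>0}c_a\sum_o Q_{a,o}\ln\Big(1-\frac{y_{a,o}+\eta_a}{c_a}\Big).$$

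The derivative of $c\ln(1-z/c)$ in $z$ is at most $-1$ on $[0,c)$. So the summand for $a$ is at most $-h_a(c_a)-\eta_a$. Actions with $d_a=0$ have $w_a=\eta_a=0$ and contribute nothing to $\varphi$. Hence

$$\mathbb E\ln(M_i+K)\le\ln(W+K)+\theta\sum_a d_ag_a-\frac{\varphi(\theta)+\lambda}{W+K}.$$

Since $W+K=m+r+\lambda$, we have $\ln(W+K)\le\ln m+(r+\lambda)/m$ and $1/(W+K)\ge1/m-(1+\Lambda)/m^2$. Averaging over the predictions gives

$$\mathbb E\ln\frac{M_i+K}{m}\le\theta\,\mathbb E\sum_a d_ag_a+\frac{\mathbb Er-F(\theta)}m+\frac{(1+\Lambda)(F(\theta)+\Lambda)}{m^2}\le\theta\,\mathbb E\sum_a d_ag_a, \tag{7}$$

where the last step uses $m\ge K_0$.

Next we show that the reserve must grow. Let $L=N/\ln^2n$, which exceeds $Z+K+1$ for large $n$. Let $\tau$ be the first $i$ with $M_i\ge L$, or $N$ if there is none. Let $q$ be the probability that there is none. We always have $(M_\tau+K)/(Z+K)\ge1/2$, and $Z+K\le(2+K_0)(Z+1)$. Summing (7) up to $\tau$ therefore gives

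$$\theta R\ge(1-q)\ln\frac L{Z+K}-\ln2\ge(1-q)(1-o(1))\ln n-\ln2. \tag{8}$$

By (4), each decision up to $\tau$ has conditional expected cost at least $\gamma/(L+1+\Lambda)$. Thus

$$R\ge\frac{\gamma qN}{L+1+\Lambda}\ge\frac{\gamma q\ln^2n}{2+\Lambda}.$$

Either $R\ge(\ln n)/\theta$, or $q=O(1/\ln n)$ and (8) gives $R\ge(1-o(1))(\ln n)/\theta$. Let $\theta$ decrease to $\kappa$. □

### 4.4 Decision Markets With Optimal Regret

Fix $\varepsilon\in(0,1/2]$. Define $\varphi^\varepsilon$ like $\varphi$, using the final prediction for $Q$ and restricting $c$ to $[w_a/(1-\varepsilon),\,w_a/\varepsilon]$. When $w_a=0$ we take $c=0$ and $h_a=0$. The mechanism $\mathrm{STAKE}_\varepsilon$ makes ticket payments and chooses $d$ in decision $i$ as follows.

1. If $M_{i-1}<4/\varepsilon$, use $d=w/|w|$, or take the favorite if $|w|=0$.
2. Otherwise, let $\theta_i$ be the largest $\theta\in[0,1/\varepsilon]$ at which the average of $r-\varphi^\varepsilon(\theta)$ over earlier decisions is at least $\varepsilon$. Take $\theta_i=0$ if there is none or if $i=1$. Let $c_a$ be the least minimizers in $\varphi^\varepsilon(\theta_i)$ for the current decision. Set $d_a=c_a/W$ for $a\ne a^*$, and give the favorite the remaining probability.

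An overrule thus stakes between an $\varepsilon$ and a $1-\varepsilon$ fraction of the available money. The mechanism knows neither $N$ nor the environment.

**Theorem 3.** *$\mathrm{STAKE}_\varepsilon$ is admissible for every $Z$, with $\Lambda=0$. For each stationary environment there are numbers $\kappa_\varepsilon$, tending to $\kappa$ as $\varepsilon\to0$, such that for all small $\varepsilon$ and all $Z\le N$,*

$$R\le\frac{\ln n}{\kappa_\varepsilon}+C_\varepsilon,$$

*where $C_\varepsilon$ does not depend on $N$ or $Z$.*

The proof is in Appendix A. Together with Theorem 2 it determines the optimal regret.

**Corollary 1.** *Fix a stationary environment and $\Lambda\ge0$, and let $Z=o(N)$. The infimum of the regret over admissible mechanisms is*

$$\frac{1+o(1)}{\kappa}\,\ln\frac{N}{Z+1}.$$

In particular, asking experts to accept any fixed amount of extra liability does not improve the leading term.

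## 5 Extensions

We now compute $\kappa$ in the simplest case, remove the assumption of positive slack, and vary the constraints of Definition 1.

### 5.1 A Closed Form For Two Actions

Suppose there are two actions and two outcomes, and every decision receives the same single correct prediction. Let $a$ be the action that is not the favorite, and let $g_a=1$. Its ticket pays $w_a>0$ on one outcome, say with probability $q>0$, and nothing on the other. Its term in $\varphi(\theta)$ is the infimum of $\theta c-qc\ln(1-w_a/c)$.

With $v=1/(1-w_a/c)$, the first-order condition is $\theta=q(v-1-\ln v)$, and the minimum is $qw_av$. The favorite's term is its expected ticket payout. So (6) reads $qw_av=qw_a+\delta$, and

$$\kappa=q\left(\frac{\delta}{qw_a}-\ln\Big(1+\frac{\delta}{qw_a}\Big)\right).$$

The retailer scores a reported probability $p$ by $-(1-p)^2$ after timely delivery and by $-p^2$ otherwise. In these units $B=\ell=1/2$, $w_a=0.2$, $q=0.6$ and $\delta=0.4$. For a single decision with $Z=\Lambda=0$, (4) gives $d_a\ge0.2$. For the series, $\kappa\approx1.12$ and $1/\kappa\approx0.89$. Neither figure depends on the unit of money.

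### 5.2 Arbitrary Outcomes Need a Square-Root Reserve

Clairvoyant experts earn the whole budget in expectation, so the reserve has no upward drift. An extra budget that is small compared with $N$ can still make overrules rare.

**Theorem 4.** *Fix $\Lambda\ge0$. For all $N\ge1$ and $Z\ge0$, the infimum over admissible mechanisms of the supremum over environments of the expected number of overrules is*

$$\Theta\big(\min\{N,\ n^2+n\}\big),$$

*with constants independent of $N$ and $Z$. Using $\mathrm{SAVE}(N-i+1)$ in decision $i$ gives at most $8n^2+4n$, with $\Lambda=0$.*

The proof is in Appendix B. The worst-case overrule rate can therefore vanish if and only if $Z/\sqrt N\to\infty$. Raising the total budget by any fixed percentage bounds the expected number of overrules independently of $N$.

### 5.3 Other Budgets and Liabilities

A decision maker might instead receive an allowance $b\ge B$ per decision and be unable to borrow against later allowances. Define the reserve, $r$ and the slack with $b$ in place of $B$, and rescale to restore (1). Nonnegativity of the reserve is then the budget constraint itself. The proofs of Theorems 1–3 apply unchanged, and the slack is always at least $b-B$. In stationary environments a more generous allowance thus changes $\kappa$, but the optimal regret stays logarithmic.

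Some limit on experts' liability is essential to the lower bounds. Take any $d$ with full support, and let

$$j^t_a=\max_o\sum_{t'\le t}x^{t'}_{a,o}-\max_o\sum_{t'<t}x^{t'}_{a,o},\qquad
\pi^t_{a,o}=\frac{x^t_{a,o}-j^t_a}{d_a}+\sum_{a'}j^t_{a'} .$$

This adds one of the lotteries of [14] to the payments of [4]. Condition 1 holds, and the payments for a decision sum to at most $B$. Regret can then be made arbitrarily small, but the experts' possible losses grow without bound.

## 6 Conclusion

The randomization that strictly proper decision markets require becomes much cheaper when decisions share a budget. With positive slack, the budget of the corresponding prediction markets already suffices for logarithmic regret. In stationary environments, the optimal constant is set by how fast the reserve can grow per unit of regret.

Risk neutrality matters. A ticket on an inferior action usually pays nothing and occasionally pays a great deal, and Lemma 1 shows that this cannot be avoided when overrules are rare. It would be useful to know what survives with risk-averse experts who trade in many decisions. We have also held the scoring rule fixed. Choosing it to balance $\kappa$ against the experts' incentive to gather information is a further open problem.

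## A Proof of Theorem 3

Write $M=M_{i-1}$ and $M'=M_i$, so that $W=M+r$. Call decision $i$ *low* if $M<4/\varepsilon$, and *high* otherwise.

**Admissibility.** In a low decision the ticket payout is at most $|w|\le r$, so $0\le M'-M\le1$. In a high decision $\sum_a c_a\le1/\varepsilon\le W/4$. Hence $d$ is a distribution, $d_{a^*}\ge3/4$, and $d_aW\ge c_a\ge w_a/(1-\varepsilon)$ for every $a$. It follows that

$$M'\ge\varepsilon W\ge\varepsilon M\ge4. \tag{9}$$

The reserve thus stays nonnegative in every environment.

**The estimates.** Now fix a stationary environment and let $F^\varepsilon=\mathbb E\varphi^\varepsilon$. Like $F$, this function is continuous, strictly increasing and unbounded. As $\varepsilon$ decreases to zero, $\varphi^\varepsilon(\theta)$ decreases to $\varphi(\theta)$ and stays at most $2\theta+2$. So $F^\varepsilon$ decreases pointwise to $F$. For small $\varepsilon$ we may therefore define $0<\kappa_\varepsilon<\kappa'_\varepsilon$ by

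$$F^\varepsilon(\kappa_\varepsilon)=\mathbb Er-2\varepsilon,\qquad F^\varepsilon(\kappa'_\varepsilon)=\mathbb Er-\varepsilon/2 .$$

We have $\kappa_\varepsilon\le\kappa$. Every $\theta<\kappa$ satisfies $F^\varepsilon(\theta)<\mathbb Er-2\varepsilon$ for small $\varepsilon$, so $\kappa_\varepsilon\to\kappa$. Take $\varepsilon$ small enough that also $\kappa\le1/\varepsilon$.

Call a high decision *good* if $\kappa_\varepsilon\le\theta_i\le\kappa'_\varepsilon$, and *bad* otherwise. If decision $i>1$ is bad, the empirical mean of $r-\varphi^\varepsilon(\theta)$ is at least $\varepsilon/2$ from its expectation at one of these two endpoints. By Hoeffding's inequality this has probability exponentially small in $i$. So the expected number of bad decisions is $O(1)$. Here and below, constants may depend on $\varepsilon$ and the environment, but not on $N$ or $Z$.

**Growth in a good decision.** Let $X=\ln(M'/M)$. Given the history and predictions, monotonicity of $h_a$ gives

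$$\mathbb E\ln\frac{M'}W=-\frac1W\sum_a h_a(d_aW)\ge-\frac1W\sum_a h_a(c_a).$$

Also $\ln(W/M)\ge r/W$, and $\sum_a d_ag_a=\sum_a c_ag_a/W$ because $g_{a^*}=0$. Therefore

$$\mathbb EX-\theta_i\sum_a d_ag_a\ge\frac{r-\varphi^\varepsilon(\theta_i)}W\ge\frac{r-\varphi^\varepsilon(\theta_i)}M-\frac1{M^2}.$$

The history determines $M$ and $\theta_i$, and it is independent of the current predictions. We average over the predictions and use $\mathbb Er-F^\varepsilon(\theta_i)\ge\varepsilon/2$ and $M\ge4/\varepsilon$. This gives

$$\mathbb EX\ge\kappa_\varepsilon\,\mathbb E\sum_a d_ag_a+\frac{\varepsilon}{4M}. \tag{10}$$

**There are few low decisions.** In any high decision, $|X|\le\ln(1/\varepsilon)$ by (9) and $M'\le M+1$. An overrule has probability at most $1/(\varepsilon M)$. If the favorite is taken, then $|M'-M|\le4/3$ and $M\ge8$, so $|X|\le2/M$. Thus $\mathbb EX^2\le C/M$, where $C=\varepsilon^{-1}\ln^2(1/\varepsilon)+4$.

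Let $\beta=\varepsilon/(4C)$, so that $\beta\le1$ and $|\beta X|\le1$. We have $e^{-z}\le1-z+z^2$ for $|z|\le1$. In a good decision, (10) therefore gives

$$\mathbb E\,(M'/M)^{-\beta}\le1-\frac{\beta\varepsilon}{4M}+\frac{\beta^2C}M=1 .$$

Define $\Psi(M)=M^{-\beta}$ for $M\ge1$, and $\Psi(M)=1+\beta(1-M)$ on $[0,1]$. This function is convex and decreasing, with values in $(0,2]$. Its expectation does not rise in a good decision, and it rises by at most $2$ in a bad one. In a low decision $M'-M$ lies in $[0,1]$ and has mean $\delta$. So $\Psi$ falls in expectation by at least the constant $\delta\beta(4/\varepsilon+1)^{-\beta-1}$. Summing over decisions shows that the expected number of low decisions is $O(1)$.

**Regret.** Let $\Phi(M)=\ln\max\{M,1\}$. It does not fall in a low decision, and it changes by $X$ in a high one. Bad decisions lower it by $O(1)$ in expectation altogether. Since $M_N\le Z+N\le2N$, summing (10) gives

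$$\kappa_\varepsilon\,\mathbb E[\text{total cost of good decisions}]\le\mathbb E\Phi(M_N)-\Phi(Z)+O(1)\le\ln(4n)+O(1).$$

Low and bad decisions cost at most one each, so they add $O(1)$ to the regret. □

## B Proof of Theorem 4

**Upper bound.** The bound $N$ is immediate, and the stated mechanism is admissible by Lemma 2. Let

$$V_k(m)=\frac{8k^2}{m^2}+\frac{4k}m .$$

Consider a decision with $k$ decisions remaining, itself included. Let $m=M_{i-1}+1$ and $m'=M_i+1$. Lemma 2 with $\delta=0$ gives $\mathbb E(m')^{-2}\le(1+1/k)/m^2$. By Jensen's inequality, $\mathbb E(m')^{-1}\le(1+1/(2k))/m$. The overrule probability is at most $p$, and

$$p+\mathbb EV_{k-1}(m')\le\frac{8k}{m^2}+\frac2m+\frac{8k(k-1)}{m^2}+\frac{4k-2}m=V_k(m).$$

By induction, the expected number of overrules is at most $V_N(Z+1)=8n^2+4n$.

**Lower bound.** Make every decision clairvoyant and fix an action $a\ne a^*$. Let $q_i$ be its probability in decision $i$ given the history, so that $R\ge\mathbb E\sum_i q_i$. Put $C=1+\Lambda$. By Lemma 1, the reserve is a nonnegative martingale that starts at $Z$ and rises by at most $C$ per decision. By (4) and Jensen's inequality,

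$$R\ge\sum_i\mathbb E\,\frac{w_a}{M_{i-1}+C}\ge\frac{w_aN}{Z+C}=\Omega(n). \tag{11}$$

When $a$ is taken its outcome is $o_a$. By (3), the reserve then changes by at most $C-w_a/q_i$ in expectation. Hence, given the history,

$$\mathbb E(M_i-M_{i-1})^2\ge q_i\max\{0,\ w_a/q_i-C\}^2\ge\frac{w_a^2}{q_i}-2w_aC .$$

Let $\tau$ be the first $i$ with $M_i>2Z$, or $N$ if there is none. The maximal inequality gives $\mathbb E\tau\ge N/2$. This also holds when $Z=0$, since the reserve is then identically zero.

We have $M_\tau\le2Z+C$ and $\mathbb EM_\tau=Z$, so $\mathbb EM_\tau^2\le Z(2Z+C)$. Orthogonality of martingale increments gives

$$w_a^2\,\mathbb E\sum_{i\le\tau}\frac1{q_i}\le Z(2Z+C)+2w_aCN .$$

By the Cauchy–Schwarz inequality, $(\mathbb E\tau)^2\le\mathbb E\sum_{i\le\tau}q_i\cdot\mathbb E\sum_{i\le\tau}1/q_i$. Therefore

$$R\ge\frac{w_a^2N^2}{4\big(Z(2Z+C)+2w_aCN\big)}=\Omega\big(\min\{N,n^2\}\big). \tag{12}$$

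Since $\min\{N,n^2+n\}\le\min\{N,n^2\}+n$, (11) and (12) prove the lower bound. □
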